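# When Can Optimal Transport Correct the Bias of a Regularized GAN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) trained with a content loss learns an optimal transport (OT) map, but in general onto the wrong distribution. A natural repair is to freeze the generator and solve a second OT problem whose cost is measured from the frozen output. This removes the bias. We ask whether it also recovers the OT map of the original problem. For the quadratic content loss in dimension at least two, we classify the discrepancies for which it always does. They are exactly the functions of the *mean*, the *total variance* and the *Wasserstein-2 distance to the target* that are nondecreasing in the last argument. Only lower semicontinuity of the discrepancy is assumed. For the Jensen–Shannon, Kullback–Leibler, Wasserstein-1 and Gaussian MMD losses, at every regularization weight, the inputs on which a nonzero bias is repaired form a nowhere dense set. Both results follow from a rigidity theorem: for a generic source, OT maps compose optimally only through translates and dilates of the displacement interpolants.

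**Keywords:** optimal transport, generative modeling, compatible measures, rigidity

## 1 Introduction

Unpaired image restoration methods usually combine an adversarial loss with a content loss, which keeps the output close to the input. Gazdieva et al. [7, §4] proved that the minimizer of such an objective is an OT map onto its own output distribution. They also proved that this distribution generally differs from the target. Separately, their implementation uses a *dynamic transport cost* [7, Appendix C.1]: from time to time the network is frozen, and the cost is then measured from its output.

Together these two ingredients suggest a way to remove the bias: train the GAN, freeze it, and run an exact OT solver with the dynamic cost. The result has the correct distribution. However, the second stage no longer penalizes the distance to the input image, so it may pair inputs with different outputs than the true OT map does. We determine which adversarial losses avoid this.

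**Contributions.**

1. **Rigidity.** For a generic source distribution, we find all intermediate distributions through which the OT map to the target factors into two optimal steps (§4).
2. **Classification.** We characterize the discrepancies whose bias is always corrected by the dynamic cost (§5).
3. **Popular losses.** We show that the correction fails generically for the common GAN losses, at each fixed weight (§5.1). We also treat repeated updates of the cost (§5.2).

**Notation.** Throughout, $d\ge2$. The set $\mathcal P_2(\mathcal X)$ consists of the distributions on $\mathcal X\subset\mathbb R^d$ with finite second moment, and $\mathcal P_2^{ac}(\mathcal X)$ of the absolutely continuous ones. Both carry the Wasserstein-2 distance $\mathbb W_2$. *Variance* means the trace of the covariance matrix. The Euclidean norm is $|\cdot|$.

We fix a target $\mathbb Q\in\mathcal P_2^{ac}(\mathbb R^d)$ whose density is positive a.e. on a connected open set $\Omega$ and zero outside it. Inputs live in a closed convex set $\mathcal X\supset\Omega$, e.g., the pixel cube or $\mathbb R^d$. The norm and inner product of $H=L^2(\mathbb Q;\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We view elements of $H$ as random vectors, put $\bar Z=Z-\mathbb EZ$, and denote the identity map by $Y$.

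## 2 Bias Correction Task

In this section, we state the question precisely.

A *discrepancy* is a $\mathbb W_2$-lower semicontinuous functional $\mathcal D=\mathcal D(\cdot,\mathbb Q):\mathcal P_2(\mathbb R^d)\to[0,\infty]$ with $\mathcal D(\mathbb Q)=0$. For $\mathbb P\in\mathcal P_2^{ac}(\mathcal X)$ and $\lambda>0$, the regularized GAN solves

$$\inf_{T\in L^2(\mathbb P;\mathbb R^d)}\Big[\mathcal D(T_\#\mathbb P)+\lambda\int|x-T(x)|^2\,d\mathbb P(x)\Big].\tag{1}$$

Let $T^\lambda$ be a minimizer and put $\mathbb Q^\lambda=T^\lambda_\#\mathbb P$. Let $T^*$ be the quadratic OT map from $\mathbb P$ to $\mathbb Q$. The minimizer is *biased* if $\mathbb Q^\lambda\ne\mathbb Q$.

The dynamic cost is $c^\lambda(x,y)=|T^\lambda(x)-y|^2$. By the gluing lemma, the OT problem between $\mathbb P$ and $\mathbb Q$ with this cost has value $\mathbb W_2^2(\mathbb Q^\lambda,\mathbb Q)$. We call $T^\lambda$ **correctable** if $T^*$ solves this problem, i.e., if

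$$\|T^\lambda-T^*\|_{L^2(\mathbb P)}=\mathbb W_2(\mathbb Q^\lambda,\mathbb Q).\tag{2}$$

The inequality "$\ge$" always holds, so (2) says that the bias accounts for the whole error of the map. If $\mathbb Q^\lambda$ is absolutely continuous, the second stage returns $S\circ T^\lambda$, where $S$ is the OT map from $\mathbb Q^\lambda$ to $\mathbb Q$. In that case (2) means $S\circ T^\lambda=T^*$.

On the real line every minimizer is correctable, since monotone maps compose. This is why we assume $d\ge2$.

## 3 Background on Optimal Transport

**Brenier maps.** We use two standard facts; see [2, §6.2, Proposition 7.1.3] and [17, Chapter 5].

- **(B1)** A coupling of measures in $\mathcal P_2(\mathbb R^d)$ is optimal if and only if it is concentrated on the subdifferential of a lower semicontinuous convex function. If the first marginal is absolutely continuous, the optimal coupling is unique and is given by the gradient of that function. If both marginals are, the two OT maps are mutually inverse a.e.
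- **(B2)** A narrow limit of optimal couplings with bounded second moments is optimal.

Consequently, the gradients of convex functions form a closed convex cone $\mathcal K\subset H$, and $X\mapsto X_\#\mathbb Q$ is a homeomorphism from $\mathcal K$ onto $\mathcal P_2(\mathbb R^d)$. It identifies $\mathcal P_2(\mathcal X)$ with the closed convex set $\mathcal K_{\mathcal X}$ of $\mathcal X$-valued elements of $\mathcal K$.

**Compatibility.** For $X\in\mathcal K$, define

$$\mathcal C(X)=\{Z\in\mathcal K:\ (X,Z)_\#\mathbb Q\text{ is an optimal coupling}\},$$
$$\mathcal B(X)=\{aX+bY+v:\ a,b\ge0,\ v\in\mathbb R^d\}.$$

We call the elements of $\mathcal B(X)$ *blends*. Their laws are the translates and dilates of the displacement interpolants between $X_\#\mathbb Q$ and $\mathbb Q$. If $X=\nabla\phi$, then $Y\in\partial\phi^*(X)$, so (B1) gives $\mathcal B(X)\subset\mathcal C(X)$.

Let $\mathbb P=X_\#\mathbb Q$ be absolutely continuous. Then $T^*\circ X=Y$, and $T^\lambda$ is an OT map from $\mathbb P$ to $\mathbb Q^\lambda$ [7, §4]. Hence

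$$T^\lambda\text{ is correctable}\iff T^\lambda\circ X\in\mathcal C(X).\tag{3}$$

Blends correspond to generators of the form $T(x)=ax+bT^*(x)+v$.

**Compositions of OT maps.** Aldroubi, Li and Rohde [1] showed that a diffeomorphism which composes optimally with *every* OT map is a combination of a translation and a dilation. Khurana et al. [10] showed that smooth compatible maps have commuting Jacobians, and described them when the eigenbasis is constant. Our Theorem 1 concerns a *single* generic pair of distributions. It allows the intermediate map to be nonsmooth and to depend on that pair.

**Optimality of generative dynamics.** Leygonie et al. [12] proved that idealized Wasserstein-2 GAN training follows the geodesic and recovers the OT map, and raised the corresponding question for $\mathbb W_1$. Counterexamples to optimality are known for the Fokker–Planck flow [11, 16] and the sliced-Wasserstein flow [5]. Each of these results treats one functional. We work with the proximal step (1) rather than with flows, and treat all functionals at once.

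## 4 Rigidity of Composed OT Maps

In this section, we show that a generic $X$ is compatible only with its blends. The proofs are in Appendix A.

Compatibility makes two Hessians commute. In the plane this is a single hyperbolic equation, with many local solutions. We obtain further equations from rapid oscillations. Put

$$A=\operatorname{diag}(1,\dots,d),\qquad \xi=(1,\dots,1),\qquad \chi_n(y)=\tfrac12y^\top Ay-n^{-3}\cos(n^2\xi\cdot y).$$

We call a function *isotropic* if it equals $\frac b2|y|^2$ plus an affine function, with $b\ge0$.

**Lemma 1 (Oscillations force isotropy).** *Let convex functions $\psi_n$ converge locally uniformly to $\psi$ on an open convex set $U$. If every field $\nabla^2\chi_n\nabla\psi_n$ is curl-free on $U$, then $\psi$ is isotropic on $U$.*

Next we join the isotropic pieces. The *cells* of a polyhedral function $\phi_0(y)=\max_{i\le N}(x_i\cdot y+s_i)$ are the nonempty sets $C_i=\{y:\phi_0(y)=x_i\cdot y+s_i\}$. The following lemma adapts the argument of Johansen [8] and Bronshtein [4] for the density of extremal convex functions.

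**Lemma 2 (Rigid polyhedral maps are dense).** *Let $X\in\mathcal K_{\mathcal X}$, and let $G$ be a connected open set with compact closure in $\Omega$. There are polyhedral functions $\phi_0$ with slopes in $\operatorname{int}\mathcal X$ and with $\|\nabla\phi_0-X\|$ arbitrarily small that have the following property. If $\psi$ is locally convex on $\Omega$ and isotropic on each bounded cell contained in $\Omega$, then*

$$\nabla\psi=a\nabla\phi_0+bY+v\quad\text{a.e. on }G$$

*for some $a,b\ge0$ and $v\in\mathbb R^d$.*

A Baire category argument transfers these properties to a typical $X$.

**Theorem 1 (Generic OT maps factor only through blends).** *The set of $X\in\mathcal K_{\mathcal X}$ with $\mathcal C(X)=\mathcal B(X)$ contains a dense $G_\delta$ subset of $\mathcal K_{\mathcal X}$.*

Genericity cannot be dropped: for example, $\mathcal C(Y)=\mathcal K$. The generic laws in Theorem 1 may be singular. In §5, we return to absolutely continuous inputs by passing to limits.

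## 5 Correctable Bias in GANs

In this section, we apply Theorem 1 to problem (1). Since $\mathcal D$ may be very irregular, we work with the optimal value

$$V_\lambda(\mathbb P)=\inf_{\rho\in\mathcal P_2(\mathbb R^d)}\big[\mathcal D(\rho)+\lambda\mathbb W_2^2(\mathbb P,\rho)\big].$$

By (B1), it equals (1) for absolutely continuous $\mathbb P$. By the triangle inequality, $\sqrt{V_\lambda}$ is $\sqrt\lambda$-Lipschitz. We write $V_\lambda(X)$ for $V_\lambda(X_\#\mathbb Q)$.

**Lemma 3 (Dense correctability produces blends).** *Fix $\lambda>0$. Assume that the inputs with a correctable minimizer are dense in a relatively open set $O\subset\mathcal K_{\mathcal X}$. Then every nonconstant $X\in O$ has a blend $Z$ with $\|X-Z\|\le\|X-Y\|$ and*

$$V_\lambda(X')-V_\lambda(X)\le\lambda\big(\|X'-Z\|^2-\|X-Z\|^2\big)\quad\text{for all }X'\in\mathcal K.\tag{4}$$

*If $\mathcal D$ is narrowly lower semicontinuous, $Z$ can also be chosen so that*

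$$\mathcal D(Z_\#\mathbb Q)+\lambda\|X-Z\|^2=V_\lambda(X).\tag{5}$$

We call a functional $F$ on $\mathcal P_2(\mathbb R^d)$ **$\mathbb W_2$-ordered** if, for all $\rho,\rho'$ with equal means and equal variances,

$$\mathbb W_2(\rho,\mathbb Q)\le\mathbb W_2(\rho',\mathbb Q)\ \Longrightarrow\ F(\rho)\le F(\rho').$$

Equivalently, $F$ is a function of the mean, the variance and $\mathbb W_2(\cdot,\mathbb Q)$ that is nondecreasing in the last argument.

**Lemma 4 (The optimal value depends on three statistics).** *Fix $\lambda>0$. If the inputs with a correctable minimizer are dense in $\mathcal P_2^{ac}(\mathbb R^d)$, then $V_\lambda$ is $\mathbb W_2$-ordered.*

This leads to our main result.

**Theorem 2 (Classification of discrepancies with correctable bias).** *For a discrepancy $\mathcal D$, the following are equivalent.*

*(a) For every $\lambda>0$ and every $\mathbb P\in\mathcal P_2^{ac}(\mathbb R^d)$, problem (1) has a minimizer, and all its minimizers are correctable.*

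*(b) For arbitrarily large $\lambda$, the inputs with a correctable minimizer are dense in $\mathcal P_2^{ac}(\mathbb R^d)$.*

*(c) $\mathcal D$ is $\mathbb W_2$-ordered.*

*In this case every minimizer has the form $T^\lambda(x)=ax+bT^*(x)+v$ with $a,b\ge0$.*

**Example 1.** For $\mathcal D=\mathbb W_2^2(\cdot,\mathbb Q)$, the minimizer is $T^\lambda(x)=(\lambda x+T^*(x))/(1+\lambda)$. It is biased whenever $\mathbb P\ne\mathbb Q$, yet it is correctable. By Theorem 2, correctability survives if we add any nonnegative continuous penalty on the mean and variance that vanishes at $\mathbb Q$.

For many losses, Lemma 4 gives an obstruction at each single weight.

**Corollary 1.** *Assume that $\mathcal D$ vanishes only at $\mathbb Q$, and that $\mathcal D(\rho_n)\to0$ whenever $\rho_n\to\mathbb Q$ in total variation with bounded second moments. Then for every $\lambda>0$ there is a nonempty open subset of $\mathcal P_2^{ac}(\mathbb R^d)$ on which no minimizer is correctable.*

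This covers $\mathbb W_p$ and sliced $\mathbb W_p$ for $1\le p<2$. It also covers every separating integral probability metric whose discriminators are uniformly Lipschitz, or continuous and uniformly bounded.

### 5.1 Popular GAN Discrepancies

For the most common losses the failure is generic, also when the inputs are confined to a bounded set. We consider three cases.

1. The distance $\mathbb W_1(\rho,\mathbb Q)$.
2. The maximum mean discrepancy (MMD) $\big(\iint\kappa(x-y)\,d(\rho-\mathbb Q)(x)\,d(\rho-\mathbb Q)(y)\big)^{1/2}$ with a Gaussian kernel $\kappa$.
3. An $f$-divergence $\int f(s)\,d\mathbb Q+f'(\infty)\rho^\perp(\mathbb R^d)$, where $\rho=s\mathbb Q+\rho^\perp$ is the Lebesgue decomposition. Here $f\in C^1(0,\infty)$ is convex, $f(1)=0$, $f(0)=f(0+)$ and $f'(0+)=-\infty$.

Case 3 includes the Jensen–Shannon, KL, reverse KL and squared Hellinger divergences.

**Theorem 3 (The bias of popular GANs is generically not correctable).** *In Cases 1–3, problem (1) has a unique minimizer. For every $\lambda>0$, the set of $\mathbb P$ for which it is both biased and correctable is nowhere dense in $\mathcal P_2^{ac}(\mathcal X)$. In Case 3, the set of all $\mathbb P$ for which it is correctable is nowhere dense.*

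The proof is in Appendix B. The word "biased" is needed in Case 1, because $\mathbb W_1$ acts as an exact penalty. Formula (7) below shows that there is no bias if $2\lambda\operatorname{diam}\mathcal X\le1$. It also shows that there is a bias whenever $T^*$ moves a positive mass farther than $1/(2\lambda)$.

### 5.2 Repeated Updates of the Cost

One may also run the GAN itself repeatedly with the dynamic cost. Assume that for every $\mathbb P\in\mathcal P_2^{ac}(\mathbb R^d)$ the minimizer $T^\lambda_{\mathbb P}$ exists, is unique and has an absolutely continuous output law. This holds for KL. The iterates are

$$T_0=\mathrm{id},\qquad T_{k+1}=T^\lambda_{(T_k)_\#\mathbb P}\circ T_k,$$

and their laws follow the JKO scheme [9].

Suppose that the iterates converge in $L^2$ to the OT map onto $\mathbb Q$, both when started from $\mathbb P$ and when started from $\mathbb Q^\lambda$. After its first step, the former sequence is the latter composed with $T^\lambda_{\mathbb P}$. Hence $T^*=S\circ T^\lambda_{\mathbb P}$, and $T^\lambda_{\mathbb P}$ is correctable. This restarting argument, which appears for flows in [5, 11], combines with Theorem 3 as follows.

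**Corollary 2.** *For the KL divergence and every $\lambda>0$, there is an open dense set of $\mathbb P\in\mathcal P_2^{ac}(\mathbb R^d)$ for which the composed JKO maps fail to converge to the OT map from at least one of $\mathbb P$ and $\mathbb Q^\lambda$.*

**Remarks.** The results concern exact minimizers and the quadratic content loss. Theorem 2 uses inputs on all of $\mathbb R^d$, while Theorems 1 and 3 allow bounded $\mathcal X$. We do not estimate the gap in (2), and we do not treat singular targets or continuous-time flows.

## 6 Conclusion

Measuring the cost from a frozen generator can change the solution of the transport problem, even when that generator is itself an OT map. The solution is preserved for all inputs and weights exactly when the adversarial loss is $\mathbb W_2$-ordered. With the usual losses, an exact second stage restores the target distribution, but for a generic biased input it gives a different correspondence between images.

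## Appendix A. Proofs

Fix a closed ball $B\subset\Omega$ with centre $x_0$ and radius $r_0$. Let $L=\{bY+v:b\in\mathbb R,\ v\in\mathbb R^d\}$. A convex function that is finite a.e. on an open set is finite and locally Lipschitz there. We begin with two auxiliary facts.

**Lemma 5 (Compactness).** *Let $X_n\to X$ in $\mathcal K$, and let $Z_n=\nabla\psi_n\in\mathcal C(X_n)$ be bounded in $H$. After adding constants and passing to a subsequence, $\psi_n\to\psi$ locally uniformly on $\Omega$, and $Z_n\to Z=\nabla\psi$ a.e. and weakly in $H$. Moreover, $Z\in\mathcal C(X)$.*

*Proof.* Suppose that $p_n\in\partial\psi_n(y_n)$, $y_n\to y_*\in\Omega$, $|p_n|\to\infty$ and $p_n/|p_n|\to e$. Monotonicity gives $Z_n(y)\cdot(y-y_n)\ge p_n\cdot(y-y_n)$. Hence, for large $n$, we have $|Z_n|\ge|p_n|/2$ a.e. on a fixed small ball in $\Omega$ centred at a point $y_*+\varepsilon e$. This contradicts boundedness in $H$.

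So the $\psi_n$ are locally equi-Lipschitz, and the Arzelà–Ascoli theorem applies. Gradients of convergent convex functions converge a.e., and boundedness in $H$ then gives weak convergence. Finally, apply (B2) to $(Y,Z_n)$ and to $(X_n,Z_n)$. ∎

**Lemma 6 (A curl-free field).** *Let $X=\nabla\phi\in\mathcal K$, where $\phi$ is smooth with positive definite Hessian on an open convex set $U\subset\Omega$. If $Z\in\mathcal C(X)$, then $\nabla^2\phi\,Z$ is curl-free on $U$.*

*Proof.* By (B1), $Z\in\partial h(X)$ a.e. for some convex $h$. The map $X$ is a diffeomorphism from $U$ onto an open set, on which $h$ is finite a.e. and therefore locally Lipschitz. The chain rule gives $\nabla(h\circ X)=\nabla^2\phi\,Z$ a.e. on $U$. ∎

**Proof of Lemma 1.** Put $\gamma_n(y)=\cos(n^2\xi\cdot y)$ and $\Xi=\xi\xi^\top$, so that $\nabla^2\chi_n=A+n\gamma_n\Xi$. By convexity, the gradients $\nabla\psi_n$ are locally uniformly bounded and converge to $\nabla\psi$ in $L^1_{loc}$. The Hessians $\nabla^2\psi_n$ are measures with locally uniformly bounded mass. Thus $\nabla\psi_n$ is bounded in $BV_{loc}$ (see [3] for this space).

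Since $n\gamma_n=n^{-1}\partial_1\sin(n^2\xi\cdot y)$, integration by parts shows that $n\gamma_n\Xi\nabla\psi_n\to0$ in distributions. Hence $A\nabla\psi$ is curl-free. The diagonal entries of $A$ are distinct, so $\partial_{ij}\psi=0$ for $i\ne j$.

Now take the curl of $\nabla^2\chi_n\nabla\psi_n$. The third derivatives of $\chi_n$ cancel, leaving the commutator identity $[\nabla^2\chi_n,\nabla^2\psi_n]=0$. Therefore

$$\gamma_n[\Xi,\nabla^2\psi_n]=-n^{-1}[A,\nabla^2\psi_n]\to0$$

locally in total variation. For $\tau\perp\xi$ we have $\xi^\top[\Xi,\nabla^2\psi_n]\tau=d\,\partial_\tau\partial_\xi\psi_n$ and $\partial_\tau\gamma_n=0$. Multiplying by $\gamma_n$ once more gives $\partial_\tau(\gamma_n^2\partial_\xi\psi_n)\to0$. Since $\gamma_n^2\to\frac12$ weakly-$*$ in $L^\infty$, we obtain $\partial_\tau\partial_\xi\psi=0$.

The choice $\tau=e_i-e_j$ yields $\partial_{ii}\psi=\partial_{jj}\psi$. Thus $\nabla^2\psi=bI$ for a distribution $b$. For each $i$, choose $j\ne i$; then $\partial_ib=\partial_j\partial_{ij}\psi=0$. So $b$ is constant, and $b\ge0$ by convexity. ∎

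**Proof of Lemma 2.** *Step 1: construction.* Compactly supported laws are dense, so we may assume that $X=\nabla\phi$ is bounded. Replace $\phi$ by

$$(1-t)\phi+t\big(x_0\cdot y+r_0\sqrt{1+|y|^2}\big)$$

with small $t>0$. Then $\phi$ is strictly convex, and $\nabla\phi$ is bounded with values in $\operatorname{int}\mathcal X$.

Choose a dense sequence of differentiability points in $\Omega$. Let $\phi_N$ be the maximum of the tangent planes at the first $N$ points, with coefficients perturbed by at most $1/N$. We choose the perturbation so that:

- the slopes stay in $\operatorname{int}\mathcal X$;
- any $d+1$ or fewer slopes are affinely independent;
- no $d+2$ of the affine functions agree at a point.

Then $\phi_N\to\phi$ locally uniformly on $\Omega$, and $\nabla\phi_N\to\nabla\phi$ in $H$ by dominated convergence.

Let $G'\subset\Omega$ be a compact neighbourhood of $\overline G$. The largest diameter of a cell meeting $G'$ tends to zero, since otherwise $\phi$ would be affine on a segment. Take $\phi_0=\phi_N$ with $N$ large. Then the cells meeting $G$, and all cells meeting those, are polytopes contained in $\Omega$. In the interior of each of them, write $\nabla\psi(y)=b_iy+z_i$.

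*Step 2: two cells.* Let two of these cells, $C_i$ and $C_j$, share a point. The slopes active at this point are affinely independent. So there is a direction in which the $i$-th and $j$-th affine functions stay equal and exceed all the others. Hence $C_i\cap C_j$ contains a relatively open piece of a hyperplane with normal $x_i-x_j$.

The two quadratic expressions for $\psi$ agree on this piece, which has dimension $d-1\ge1$. It follows that

$$b_i=b_j,\qquad z_i-z_j=a_{ij}(x_i-x_j)$$

for some $a_{ij}=a_{ji}$. Local convexity gives $a_{ij}\ge0$.

*Step 3: propagation.* If $C_i,C_j,C_k$ share a point, then

$$a_{ij}(x_i-x_j)+a_{jk}(x_j-x_k)+a_{ki}(x_k-x_i)=0,$$

and affine independence makes the three coefficients equal.

Fix a cell $C_i$ meeting $G$. At each vertex of $C_i$, the number $a_{ij}$ is thus the same for all other cells $C_j$ containing that vertex. Each edge of $C_i$ lies in at least $d-1\ge1$ other cells, so this number agrees at adjacent vertices. The graph of a polytope is connected. Moreover, each nonempty $C_i\cap C_j$ is a face of $C_i$ and so contains a vertex. Therefore $a_{ij}$ does not depend on $j$.

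Since $G$ is connected, all cells meeting $G$ share one such number $a$ and one coefficient $b$. They then also share the vector $v=z_i-ax_i$. ∎

**Proof of Theorem 1.** We follow the idea of Fort's theorem [6]. For $g\in H$, the function $X\mapsto\operatorname{dist}(g,\mathcal C(X))$ is finite, and it is lower semicontinuous on $\mathcal K_{\mathcal X}$ by Lemma 5. By Baire's theorem, its continuity points form a dense $G_\delta$. These functions are 1-Lipschitz in $g$, and $H$ is separable. So there is one dense $G_\delta$ set $R$ at whose points all of them are continuous.

The convex set $\mathcal K_{\mathcal X}$ is not contained in $L$, so $L\cap\mathcal K_{\mathcal X}$ is closed and nowhere dense. We remove it from $R$.

Fix $X\in R$, $Z\in\mathcal C(X)$, $\delta>0$ and a set $G$ as in Lemma 2. There is a relatively open neighbourhood $O$ of $X$, of radius at most $\delta$, on which $\operatorname{dist}(Z,\mathcal C(\cdot))<\delta$. Choose $\phi_0$ from Lemma 2 with $\nabla\phi_0\in O$.

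The function $\chi_n+\frac{nd}2|y|^2$ has Hessian at least $A$. Take a ball containing all bounded cells of $\phi_0$, and let $\omega_n$ be the supremum of the tangent planes of this function at points of the ball. Then $\omega_n$ is convex and Lipschitz, and it agrees with the function on the ball. For sufficiently small $\varepsilon_n>0$,

$$X_n=\nabla\phi_0+\varepsilon_n\nabla\omega_n\in O,\qquad X_n\to\nabla\phi_0.$$

Pick $Z_n=\nabla\psi_n\in\mathcal C(X_n)$ with $\|Z_n-Z\|<\delta$. Lemma 5 gives a subsequential limit $\nabla\psi$ with $\|\nabla\psi-Z\|\le\delta$.

In the interior of each bounded cell contained in $\Omega$, Lemma 6 shows that $(\nabla^2\chi_n+ndI)\nabla\psi_n$ is curl-free. Hence so is $\nabla^2\chi_n\nabla\psi_n$. By Lemma 1, $\psi$ is isotropic on each such cell. By Lemma 2, $\nabla\psi$ agrees on $G$ with a blend of $\nabla\phi_0$.

Now let $\delta\to0$ along an exhaustion $G_k\uparrow\Omega$. We obtain $X^k\to X$, numbers $a_k,b_k\ge0$ and vectors $v_k$ such that

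$$\mathbf 1_{G_k}(a_kX^k+b_kY+v_k)\to Z\quad\text{in }H.$$

The vectors $\mathbf 1_{G_k}X^k$, $\mathbf 1_{G_k}Y$ and $\mathbf 1_{G_k}e_j$ converge to $X$, $Y$ and $e_j$. These limits are linearly independent because $X\notin L$. So the coefficients converge, and $Z\in\mathcal B(X)$. ∎

**Proof of Lemma 3.** Let $X\in O$ have an absolutely continuous law with a correctable minimizer. Then $Z=T^\lambda\circ X$ lies in $\mathcal C(X)$ by (3), and it satisfies (5). Comparison with $\rho=\mathbb Q$ gives $\|X-Z\|\le\|X-Y\|$. Using $Z_\#\mathbb Q$ as a competitor for $X'$ gives (4).

The norm bound and (4) are preserved when $X_n\to X$ strongly and $Z_n\to Z$ weakly. Indeed, $V_\lambda$ is continuous and the right side of (4) is affine in $Z$. If $\mathcal D$ is narrowly lower semicontinuous and also $Z_n\to Z$ a.e., then "$\le$" in (5) is preserved, while "$\ge$" always holds.

By Lemma 5, every $X\in O$ therefore has some $Z\in\mathcal C(X)$ with the required properties. By Theorem 1, this $Z$ is a blend for a dense set of $X$. Since $\langle\bar X,\bar Y\rangle\ge0$, a blend $Z=aX+bY+v$ satisfies

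$$\|\bar Z\|^2\ge a^2\|\bar X\|^2+b^2\|\bar Y\|^2.\tag{6}$$

So the coefficients stay bounded near any nonconstant $X$. A second passage to the limit completes the proof. ∎

**Proof of Lemma 4.** Let $X^0\ne X^1$ in $\mathcal K$ have equal means and variances, with $\|X^1-Y\|\le\|X^0-Y\|$. We must show that $V_\lambda(X^1)\le V_\lambda(X^0)$. The common variance is positive. Put $M=(X^0+X^1)/2$ and $\Delta=(X^1-X^0)/2$. Then

$$\mathbb E\Delta=0,\qquad\langle M,\Delta\rangle=0,\qquad\langle Y,\Delta\rangle\ge0.$$

The segment from $X^0$ to $X^1$ loses variance. We restore it by moving a small mass far away. Choose $t_n$ with $\mathbb Q(y_1>t_n)=1/n$, and put

$$S_n=\sqrt n\,\mathbf 1_{\{y_1>t_n\}}e_1,\qquad E_n=\bar S_n/\|\bar S_n\|.$$

Both sequences lie in $\mathcal K$, have norm one and tend weakly to zero. Consider the path

$$X_t=M-\cos t\,\Delta+\sin t\,\|\Delta\|E_n,\qquad 0\le t\le\pi.$$

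It joins $X^0$ to $X^1$. It stays in $\mathcal K$, being a nonnegative combination of $X^0$, $X^1$ and $E_n$. Its mean is constant. As $n\to\infty$, uniformly in $t$,

$$\|X_t\|^2=\|X^0\|^2+o(1),\qquad\langle X_t,\dot X_t\rangle=o(1),\qquad\langle Y,\dot X_t\rangle=\sin t\,\langle Y,\Delta\rangle+o(1).$$

For large $n$, Lemma 3 provides blends $Z_t=a_tX_t+b_tY+v_t$. By (6), $a_t$ and $b_t$ are bounded uniformly in $t$ and $n$. The function $t\mapsto V_\lambda(X_t)$ is Lipschitz. At each point of differentiability, applying (4) on both sides of $t$ gives

$$\frac d{dt}V_\lambda(X_t)=2\lambda\langle X_t-Z_t,\dot X_t\rangle=2\lambda\big[(1-a_t)\langle X_t,\dot X_t\rangle-b_t\langle Y,\dot X_t\rangle\big]\le o(1).$$

Integrate over $[0,\pi]$ and let $n\to\infty$. ∎

**Proof of Theorem 2.** Clearly (a) implies (b).

*(b) implies (c).* We have $V_\lambda\uparrow\mathcal D$ pointwise as $\lambda\to\infty$. Indeed, $V_\lambda\le\mathcal D$. If $\sup_\lambda V_\lambda(\mathbb P)$ is finite, then near-minimizers converge to $\mathbb P$ in $\mathbb W_2$, and lower semicontinuity gives the reverse inequality. By Lemma 4, $V_\lambda$ is $\mathbb W_2$-ordered for arbitrarily large $\lambda$. This property passes to the limit.

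*(c) implies (a).* We use the cone structure of the Wasserstein space; cf. [15]. Let $\mathbb P=X_\#\mathbb Q$ be absolutely continuous, with $X\in\mathcal K$. Since $X$ is invertible a.e., problem (1) is the minimization of

$$J(Z)=\mathcal D(Z_\#\mathbb Q)+\lambda\|X-Z\|^2\quad\text{over }Z\in H.$$

The functional $J$ is lower semicontinuous and coercive on the closed finite-dimensional cone $\mathcal B(X)$, so it has a minimizer there. By (3), it suffices to show that every $Z\notin\mathcal B(X)$ is strictly worse than some blend.

Such a $Z$ is nonconstant. On an enlarged probability space, take $Y'\sim\mathbb Q$ optimally coupled with $Z$. Write $\angle$ for the $L^2$ angle between centred random vectors, and put $\theta=\angle(X,Y)\le\pi/2$ and $\theta'=\angle(Z,Y')$. Optimality of $(X,Y)$ and the triangle inequality for angles give

$$\theta\le\angle(X,Y')\le\angle(X,Z)+\theta'.$$

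We claim that $\angle(X,Z)>(\theta-\theta')_+$. This angle is nonzero, since $Z$ is not a blend. Suppose that it equals $\theta-\theta'$. Then both inequalities above are equalities. The first makes $(X,Y')$ optimal, so $Y'=T^*(X)=Y$. The second then places the direction of $\bar Z$ on the arc between those of $\bar X$ and $\bar Y$. So $Z$ is a blend, a contradiction.

Let $\tilde Z$ be the blend with the mean and variance of $Z$ whose direction lies on this arc at angle $(\theta-\theta')_+$ from $\bar X$. By the claim, $\|X-\tilde Z\|<\|X-Z\|$. Also $\angle(\tilde Z,Y)=\min(\theta,\theta')\le\theta'$, so

$$\mathbb W_2(\tilde Z_\#\mathbb Q,\mathbb Q)\le\|\tilde Z-Y\|\le\big(\mathbb E|Z-Y'|^2\big)^{1/2}=\mathbb W_2(Z_\#\mathbb Q,\mathbb Q).$$

By (c), $J(\tilde Z)<J(Z)$. ∎

**Proof of Corollary 1.** Suppose the conclusion fails. Then $V_\lambda$ is $\mathbb W_2$-ordered by Lemma 4. Let $\rho_n$ be the law of $Y+S_n$, with $S_n$ as above. Then $\rho_n\to\mathbb Q$ in total variation, the means converge, and the variances tend to $\|\bar Y\|^2+1$.

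Let $\tilde\rho_n$ be the translated dilate of $\mathbb Q$ with the mean and variance of $\rho_n$. By the Cauchy–Schwarz inequality, it is closest to $\mathbb Q$ among all laws with this mean and variance. Hence

$$V_\lambda(\tilde\rho_n)\le V_\lambda(\rho_n)\le\mathcal D(\rho_n)\to0.$$

The laws $\tilde\rho_n$ converge in $\mathbb W_2$ to some $\tilde\rho\ne\mathbb Q$, so $V_\lambda(\tilde\rho)=0$. Lower semicontinuity gives $\mathcal D(\tilde\rho)=0$, a contradiction. ∎

## Appendix B. Correction Fails Generically for Popular Discrepancies

We prove Theorem 3. All three discrepancies are convex under mixtures and narrowly lower semicontinuous; for $f$-divergences, see [13, §2]. A minimizing sequence for $V_\lambda(\mathbb P)$ has bounded second moments, so a minimizing law exists. Then (B1) gives a minimizing map.

If two maps minimize (1), the average of their couplings is also minimizing. It is therefore an optimal coupling, and hence deterministic by (B1). So the two maps coincide.

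Suppose that the set in question is dense in a nonempty relatively open set $O\subset\mathcal K_{\mathcal X}$. By Lemma 3, every nonconstant $X\in O$ has a blend $Z=aX+bY+v$ satisfying (5). We write $\mathbb P=X_\#\mathbb Q$ and $\rho=Z_\#\mathbb Q$. Since $Z\in\mathcal K$, we have $\rho=\mathbb Q$ only if $Z=Y$. Note also that finite-valued maps are dense in $\mathcal K_{\mathcal X}$.

In Cases 1 and 2, we show that $Z=Y$ for a dense set of $X\in O$. By continuity, $V_\lambda(X)=\lambda\|X-Y\|^2$ then holds on all of $O$. Thus $T^*$ is the unique minimizer for every absolutely continuous input in $O$. This contradicts the presence of biased inputs in $O$.

**Case 1** ($\mathbb W_1$). Take $Y'\sim\mathbb Q$ with $\mathbb E|Z-Y'|=\mathbb W_1(\rho,\mathbb Q)$. By (5), $Z$ almost surely minimizes $z\mapsto|z-Y'|+\lambda|z-X|^2$. With $r=1/(2\lambda)$, this means

$$Z=\begin{cases}Y',&|Y'-X|\le r,\\[2pt] X+r\dfrac{Y'-X}{|Y'-X|},&|Y'-X|>r.\end{cases}\tag{7}$$

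Let $X\in O$ be finite-valued and nonconstant. If $b=0$, then $Z$ is finite-valued too, and (7) confines $Y'$ to finitely many lines. This is impossible for $d\ge2$.

So $b>0$, and $Z-X$ has an absolutely continuous law. Hence $|Z-X|\ne r$ almost surely. By (7), $Z=Y'$, so $\rho=\mathbb Q$ and $Z=Y$.

**Case 2** (Gaussian MMD). Take $X=(1-t)X'+tY\in O$, where $0<t<1$ and $X'\in\mathcal K_{\mathcal X}$ is finite-valued. Such maps are dense in $O$. Suppose that $\rho\ne\mathbb Q$. Differentiating the left side of (5) with respect to $Z$ gives

$$\nabla w(Z)=2\lambda(X-Z)\quad\text{a.e.},\qquad w=\kappa*(\rho-\mathbb Q)/\mathcal D(\rho).$$

Near a differentiability point of its potential, $X'$ is constant. So on some ball in $\Omega$, the maps $X$ and $Z$ are affine, with Jacobians $tI$ and $(at+b)I$. The displayed equation excludes $at+b=0$. Hence $\nabla w$ is affine on an open set.

The function $w$ is real analytic, and both $w$ and $\nabla w$ vanish at infinity. Therefore $w=0$. This gives $\mathcal D(\rho)=\int w\,d(\rho-\mathbb Q)=0$, a contradiction. So $Z=Y$.

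**Case 3** ($f$-divergence). Here we reach a contradiction directly.

*Step 1: if (5) holds, then $s>0$ $\mathbb Q$-a.e.* This is clear if $f(0)=\infty$. Otherwise, replace $\rho$ by $(1-t)\rho+t\mathbb Q$. By convexity, the objective changes by at most

$$O(t)+\mathbb Q(s=0)\big(f(t)-f(0)\big).$$

Since $f'(0+)=-\infty$, minimality forces $\mathbb Q(s=0)=0$.

*Step 2: for every $X\in O$, (5) holds with some $Z=bY+v$, $b>0$.* Let $\sigma:\mathbb R\to[0,1]$ be increasing, with a jump at every rational. Consider the maps

$$X=(1-t)X'+t\big(x_0+r_0\sigma(y_1)e_1\big),$$

where $0<t<1$ and $X'\in\mathcal K_{\mathcal X}$ is finite-valued. They are dense in $\mathcal K_{\mathcal X}$.

For such an $X\in O$, the first coordinate of $Z$ lies in finitely many translates of the range of $y_1\mapsto atr_0\sigma(y_1)+by_1$. If $a>0$, this function is increasing with dense jumps, so its range is nowhere dense. Then the support of $\rho$ has empty interior, contrary to Step 1. Hence $a=0$.

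Passing to limits in (5), we obtain $Z=bY+v$ with $b\ge0$ for every $X\in O$. Step 1 excludes $b=0$.

*Step 3: such a $Z$ determines $X$ a.e. on $Z^{-1}(B)$.* We localize the first variation argument of [14, §7.2]. Since $b>0$, we can write $X=\nabla h(Z)$ with $h$ convex. By Step 1, $h$ is finite a.e. on $\Omega$, so it is Lipschitz near $B$. Put

$$u(z)=|z|^2-2h(z),\qquad\nu=\rho|_B,\qquad\mu=(\nabla h)_\#\nu.$$

Both measures have compact support.

Let $g$ be bounded, vanish outside $B\cap\{1/k\le s\le k\}$, and satisfy $\int g\,d\mathbb Q=0$. For small $t>0$, put $\nu_t=\nu+tg\mathbb Q$. Let $u_t$ be a $c$-concave Kantorovich potential on $B$ for the pair $(\nu_t,\mu)$, normalized by $u_t(x_0)=0$. We keep the transport outside $B$ fixed and use duality inside $B$. This gives

$$\mathbb W_2^2(\mathbb P,\rho+tg\mathbb Q)-\mathbb W_2^2(\mathbb P,\rho)\le\mathbb W_2^2(\mu,\nu_t)-\mathbb W_2^2(\mu,\nu)\le t\int u_tg\,d\mathbb Q.$$

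The functions $u_t$ are equi-Lipschitz. Each of their uniform limits as $t\to0$ is a Kantorovich potential for $(\nu,\mu)$. Its gradient therefore equals $\nabla u$ $\nu$-a.e., and hence a.e. on $B$. It follows that $u_t\to u-u(x_0)$ uniformly.

Minimality of $\rho$ now gives $\int(f'(s)+\lambda u)g\,d\mathbb Q\ge0$. Replacing $g$ by $-g$ and letting $k\to\infty$, we see that $f'(s)+\lambda u$ is a.e. constant on $B$. The density $s$ depends only on $Z$. Hence so does $\nabla h$ on $B$, which proves the claim.

*Step 4: contradiction.* Choose

$$W(y)=e_1\sum_{j=1}^3\alpha_j\sin(jy_1),$$

with $\alpha\ne0$ solving the two linear equations $\langle W,e_1\rangle=\langle W,Y\rangle=0$. Then $W\perp L$, and $W\ne0$ a.e. by analyticity.

Take $X'\in O$ and a small $t>0$ such that $X=(1-2t)X'+tY+tx_0\in O$. For small $\varepsilon>0$, the map $X+\varepsilon W$ also lies in $O$. Indeed, the term $tY$ keeps its potential convex, and the term $tx_0$ keeps its values in $\mathcal X$.

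The difference $\|X+\varepsilon W-Z\|^2-\|X-Z\|^2$ is the same for all $Z\in L$. By Step 2, the problems for $X$ and for $X+\varepsilon W$ both attain their minima in $L$. So they have a common minimizer $Z=bY+v$ with $b>0$. By Step 3, $W=0$ a.e. on $Z^{-1}(B)$. This set has $\mathbb Q$-measure $\rho(B)>0$, a contradiction. ∎
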